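# The Thermodynamic Cost of Running a Single Quantum Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum generators of stochastic processes reach their local Landauer bound when many copies are operated jointly. We ask what one copy can do. For a finite-dimensional channel, implemented with vanishing error by a unitary on the system and a fresh thermal bath, we give an exact variational formula for the least mean work. We then apply it to finite $q$-machines. A zero-phase $q$-machine reaches its local bound if and only if it achieves no memory compression. If its process is binary and not i.i.d., and no two memory states are orthogonal, it extracts no work at all, even when the classical machine it compresses does. Time reversal preserves a $q$-machine's many-copy cost but can raise its single-copy cost by $k_BT\ln d$, where $d$ is the memory dimension. Finally, when phases are allowed, it is undecidable whether a $q$-machine reaches its local bound, even under the promise that it otherwise misses by a universal constant.

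**Keywords:** stochastic process, $q$-machine, Landauer principle, perfect privacy, undecidability.

## I. Introduction

Photonic experiments have simulated stochastic processes with less memory than any classical predictor needs [5]. Theory promises that such simulators also save energy. A generator that writes a random pattern on a blank tape can turn heat into work, and a quantum-compressed generator extracts at least as much as the classical one it compresses [2, 3].

The two sides of this comparison rest on different assumptions. The classical value is attained by one machine [4]. The quantum value is attained by asymptotically many machines operated jointly. Loomis and Crutchfield [1] determined when this many-copy value is perfectly efficient, and Elliott [3] extended their theorem to nonunifilar generators. Reference [1] notes that one machine may fall short of the many-copy value and sets the matter aside. We determine what one machine achieves.

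Single-shot costs are often attributed to work fluctuations [6]. We count only mean work, so the obstruction here is different. To supply work, the bath must give up entropy to the tape. To preserve the memory's coherence, it must do so in a way that is statistically independent of the memory. These demands can conflict completely.

That quantum operations can cost more than Landauer's bound on average is known. Aksak and Turgut [7] characterized the heat of complete erasures and of extremal channels. Bedingham and Maroney [8] proved lower bounds on the excess heat and gave conditions for avoiding it. We need the exact cost beyond these cases, since a $q$-machine's channel is a mixture of isometries and is not extremal.

The optimization we obtain is a quantum form of *perfect privacy* [11, 12], the zero-leakage end of the privacy funnel [13]. The functional in Theorem 1 also appears in work of Douglas on bath size [14]. Our protocols use the stepwise reset of Reeb and Wolf [9]. The undecidability result builds on $\mathrm{MIP}^*=\mathrm{RE}$ [16] through quantum graph coloring [17, 18]. An earlier link between channel dilations and Connes' embedding problem is due to Haagerup and Musat [15].

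All proofs are in the Supplementary Materials (SM).

## II. Thermodynamics of a Single Information Reservoir

All systems are finite-dimensional. Logarithms are base 2, and work is measured in units of $k_BT\ln2$.

Let $\mathcal E$ be a channel from $A$ to $C$, applied to a full-rank state $\rho$. Both systems are information reservoirs, with zero Hamiltonian, and $\mathcal H_A$ is a subspace of $\mathcal H_C$. For a generator, $C$ is the memory together with one tape cell, and $A$ is the subspace in which the cell is blank. Let $R$ purify $\rho$, and let $\omega_{RC}$ be the result of applying $\mathcal E$ to that purification.

A *protocol* consists of a bath $E$, initially uncorrelated and in its Gibbs state, and a unitary on $CE$. Its *work* is the mean energy gained by the bath. Its *error* is the trace distance of the final state of $RC$ from $\omega_{RC}$. The *single-copy cost* is

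$$
W_1:=\lim_{\epsilon\to0}\ \inf\{\text{work of a protocol with error at most }\epsilon\}.
$$

Negative values mean that work is extracted. The bath's size and Hamiltonian are unrestricted, but it is fresh at each step: anything that persists counts as memory. This is the setting of Ref. [9]. Frameworks that treat every unital map as free [10] grant more.

The local Landauer bound is $W_{\rm loc}:=H(\rho)-H(\mathcal E(\rho))$. We call $\Delta_1:=W_1-W_{\rm loc}$ the *single-copy excess*. It is paid on top of the locality dissipation of Ref. [1].

**Theorem 1 (Single-copy cost).**

$$
W_1=\inf_\xi H(RC|G)_\xi ,
$$

*where $G$ ranges over finite-dimensional systems and $\xi_{RCG}$ over states with $\xi_{RC}=\omega_{RC}$ and $\xi_{RG}=\xi_R\otimes\xi_G$.*

The system $G$ purifies the initial bath. The constraints on it are exact, although protocols may err. Since $H(RC|G)=H(\rho)+H(C|RG)$, the theorem gives $\Delta_1\ge0$.

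## III. Reversible Computation on One Copy

Call a channel *resolved* if it has nonzero Kraus operators $L_a$ with mutually orthogonal ranges. The label $a$, a random variable $Y$, can then be read from the output. Every generator with one Kraus operator $K_x$ per symbol is resolved, with $L_x=K_x\otimes|x\rangle$. Write

$$
M_a:=L_a^\dagger L_a,\qquad r_a:=\rho^{1/2}M_a\rho^{1/2},\qquad p_a:=\operatorname{Tr}r_a .
$$

We call the $M_a$ the *effects*. A family of states $\gamma_a$ on a system $G$ is *admissible* if

$$
\sum_aM_a\otimes\gamma_a=I\otimes\gamma,\qquad \gamma:=\sum_ap_a\gamma_a. \tag{1}
$$

In words, if we measure $\{M_a\}$ and prepare $\gamma_a$, the average state prepared does not depend on the input. Entropies involving $Y$ refer to the state $\sum_a|a\rangle\langle a|_Y\otimes (r_a)_R\otimes(\gamma_a)_G$.

**Theorem 2 (Cost of a resolved channel).** *For a resolved channel, $W_{\rm loc}=-H(Y|R)$ and*

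$$
W_1=-\sup I(Y:G),\qquad \Delta_1=\inf H(Y|RG),
$$

*over admissible families. Protocols with zero error approach $W_1$.*

So the extractable work is the most that a system can know about the label while knowing nothing about the input.

**Corollary 1.** *For a resolved channel, $W_1=0$ if the effects are linearly independent, and $W_1<0$ otherwise. In either case $\Delta_1\le\log\dim\operatorname{span}\{M_a\}$.*

When the effects are independent, adding copies does not help by itself. The many-copy value also relies on a tolerance for error.

**Proposition 1 (Copies and error).** *Fix a resolved channel with linearly independent effects and an input $\rho$. No zero-error protocol for $n$ parallel copies extracts work, for any $n$. Extracting a fixed positive total with joint error $\epsilon\to0$ requires $n=\Omega(\log(1/\epsilon))$.*

We next characterize the opposite extreme. A *tracial algebra* is a finite direct sum of matrix algebras, with a convex combination $\tau$ of their normalized traces.

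**Theorem 3 (Reversibility on one copy).** *A resolved channel has $\Delta_1=0$ if and only if both of the following hold.*

1. *Each effect has the form $M_a=c_aP_a$, where $c_a>0$ and $P_a$ is a projector commuting with $\rho$.*
2. *For every $\delta>0$, some tracial algebra contains operators $0\le Q_a\le I$ with*

$$
\sum_aP_a\otimes Q_a=I,\qquad\tau(Q_a)=c_a,\qquad\tau(Q_a-Q_a^2)\le\delta .
$$

If the $Q_a$ are commuting projectors, the bath merely selects a projective measurement at random. The theorem also permits noncommuting $Q_a$, which is the source of the undecidability in Sec. VI.

## IV. Thermodynamics of a Single $q$-Machine

Consider a finite $\epsilon$-machine: an irreducible hidden Markov model in which state $s$ emits $x$ with probability $P(x|s)$ and moves to $f(s,x)$, and in which distinct states predict distinct futures. Let $\pi$ be its stationary distribution. A *$q$-machine* for it [1, 19] consists of unit vectors $|\psi_s\rangle$ spanning the memory space and Kraus operators satisfying

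$$
K_x|\psi_s\rangle=e^{i\phi_{xs}}\sqrt{P(x|s)}\,|\psi_{f(s,x)}\rangle .
$$

Its stationary state is $\rho=\sum_s\pi_s|\psi_s\rangle\langle\psi_s|$. It compresses memory, in that $H(\rho)<H(\pi)$, unless the $|\psi_s\rangle$ are orthogonal.

A machine should not be charged for preserving superpositions that it never occupies. Following Ref. [3], we therefore call any channel with

$$
|\psi_s\rangle\langle\psi_s|\ \mapsto\ \sum_xP(x|s)\,|\psi_{f(s,x)}\rangle\langle\psi_{f(s,x)}|\otimes|x\rangle\langle x|
$$

a *realization* of the machine. All realizations share one value of $W_{\rm loc}$. The machine's $W_1$ is the infimum over its realizations. If the projectors $|\psi_s\rangle\langle\psi_s|$ span all operators, there is only one realization.

The standard $q$-machine has all phases zero. Its overlaps are

$$
\Omega_{rs}:=\langle\psi_r|\psi_s\rangle=\lim_{\ell\to\infty}\sum_{|w|=\ell}\sqrt{P(w|r)P(w|s)}\ \ge0 .
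$$

For each symbol $x$, take the states that can be entered on $x$, and join two of them when their overlap is positive. Let $\Pi_{xj}$ project onto the span of the $j$th connected component.

**Proposition 2.** *The resolved channel with $L_{xj}=\Pi_{xj}K_x\otimes|x\rangle$ is a cheapest realization of the zero-phase $q$-machine.*

Theorem 2 thus gives the cost of every zero-phase machine.

**Theorem 4 (Compression forces an excess).** *A finite zero-phase $q$-machine has $W_1=W_{\rm loc}$ if and only if its memory states are mutually orthogonal.*

Reference [1] shows that compression keeps $W_{\rm loc}$ above the Second Law's bound. For one zero-phase machine, compression also makes $W_{\rm loc}$ itself unreachable. The loss can be total.

**Corollary 2.** *Suppose that no two memory states of a finite zero-phase $q$-machine are orthogonal, and that the functions $s\mapsto P(x|s)$, one for each symbol, are linearly independent. Then $W_1=0$. The second hypothesis holds for every binary process that is not i.i.d.*

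Take the Nemo process as an example. State $\mathsf a$ emits 1 and stays, or emits 0 and moves to $\mathsf b$, with equal probability. State $\mathsf b$ emits 0 and moves to $\mathsf c$. State $\mathsf c$ emits a fair bit and returns to $\mathsf a$. The overlaps are $\Omega_{\mathsf{ab}}=1/3$, $\Omega_{\mathsf{ac}}=2/3$, and $\Omega_{\mathsf{bc}}=\sqrt2/3$.

One classical $\epsilon$-machine extracts $H(X|S')=\tfrac12H(\tfrac14,\tfrac34)\approx0.406$ per symbol, where $S'$ is its next state [4]. Many $q$-machines extract at least that much each [2]. One $q$-machine extracts nothing, so the known ordering is reversed.

## V. Thermodynamics of a Single Reverse $q$-Machine

The time reverse of a $q$-machine has Kraus operators $\widetilde K_x=\rho^{1/2}K_x^\dagger\rho^{-1/2}$. These are the reverse $q$-machines of Ref. [1], which analyzes them separately on the ground that reversal changes the locality dissipation. For this class, the stationary dissipation is in fact unchanged. An asymmetry does appear for one copy.

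**Theorem 5 (Time reversal).** *A finite $q$-machine and its time reverse have the same $W_{\rm loc}$. For every $d\ge2$, there is a $q$-machine of dimension $d$, with $d^2$ memory states and $\Delta_1=0$, whose time reverse has $\Delta_1=\log d$.*

For a qubit, one such machine measures a random Pauli observable, prepares a random vertex of a regular tetrahedron on the Bloch sphere, and prints its choices and outcome. Its reverse measures the tetrahedron and prepares a Pauli eigenstate. These examples also show that Theorem 4 needs its restriction on phases.

## VI. Undecidability of Single-Copy Efficiency

Since phases can reconcile compression with $\Delta_1=0$, one would like a test for when they do. No such test exists.

**Theorem 6 (Undecidability).** *There is a constant $\delta_0>0$ such that no algorithm, given a finite $q$-machine promised to have $\Delta_1=0$ or $\Delta_1\ge\delta_0$, decides which holds. This remains true for machines with rational transition probabilities, phases in $\frac\pi4\mathbb Z$, a maximally mixed stationary state, and a unique realization.*

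For these machines $W_{\rm loc}$ is a difference of two explicit entropies. Hence no algorithm approximates $W_1$ to within $\delta_0/3$.

## VII. Concluding Remarks

For a classical generator, the least mean work is the same for one copy as for many. For a $q$-machine, the two costs can differ in how they compare with the classical cost, in their behavior under time reversal, and in whether they are computable.

The results leave a designer several options. Many machines can be operated jointly, at the price in Proposition 1. One machine can emit a block of symbols per cycle, since Corollary 1 bounds the excess per block by $2\log d$. The memory can also use a different encoding, with several Kraus operators per symbol. Theorem 1 gives the cost of each such design, but we have not determined which is best for a given process and memory size.

---

# Supplementary Materials

## A. Notation and Basic Results

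Trace distance is $\frac12\|\cdot\|_1$. In a tracial algebra, $\|Z\|_2^2:=\tau(Z^\dagger Z)$. We use four published results.

**Continuity** [20]. If two states on $ZG$ are within trace distance $\delta\le1$, their values of $H(Z|G)$ differ by at most

$$
2\delta\log\dim Z+g(\delta),\qquad g(\delta):=(1+\delta)\log(1+\delta)-\delta\log\delta. \tag{S1}
$$

**Collision bound** [21]. For a state $\sum_a|a\rangle\langle a|_Y\otimes(\sigma_a)_Z$ with $\sigma=\sum_a\sigma_a$, monotonicity of the sandwiched Rényi divergence in its order gives

$$
2^{-H(Y|Z)}\le\sum_a\operatorname{Tr}\big(\sigma_a\sigma^{-1/2}\sigma_a\sigma^{-1/2}\big). \tag{S2}
$$

**Orthogonalization** [22]. For any POVM $\{B_c\}$ in a tracial algebra, the algebra contains a projective measurement $\{Q_c\}$ with

$$
\sum_c\|B_c-Q_c\|_2^2\le9\sum_c\tau(B_c-B_c^2). \tag{S3}
$$

**Quantum coloring** [17, Thm. 6.4]. For a graph with edge set $\mathsf E$, let

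$$
\nu:=\inf\frac1{|\mathsf E|}\sum_{uv\in\mathsf E}\sum_{c=1}^3\tau(Q_{uc}Q_{vc}).
$$

The infimum is over matrix algebras with normalized trace $\tau$ and over projective measurements $\{Q_{vc}\}_c$, one per vertex. There is a constant $\nu_0>0$ such that distinguishing $\nu=0$ from $\nu>\nu_0$ is undecidable. (The noncommutative Max-3-Cut of Ref. [17] is $|\mathsf E|(1-\nu)$.)

Finally, dephasing between orthogonal subspaces costs no work. It is done by random phases, controlled by a bath register with zero Hamiltonian.

## B. Single-Copy Cost

We need two lemmas. The first is the stepwise protocol of Ref. [9].

**Lemma 1 (Reset).** *Suppose a bath with Gibbs state $\gamma$ has been driven to a state $\sigma$. By adjoining further thermal subsystems and applying a unitary to the enlarged bath, its net energy gain can be made arbitrarily close to $H(\sigma)-H(\gamma)$.*

Let $\sigma_t=(1-t)\sigma+t\gamma$ and $h(t)=H(\sigma_t)$. Take subsystems $E_1,\dots,E_N$ with Hamiltonians $-\log\sigma_{j/N}$, where $E_N$ is the original bath. A cyclic shift puts $\sigma_{(j-1)/N}$ in $E_j$. Relative to equilibrium, the energy is then

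$$
\sum_{j=1}^N\operatorname{Tr}\big[(\sigma_{j/N}-\sigma_{(j-1)/N})\log\sigma_{j/N}\big]=-\frac1N\sum_{j=1}^Nh'(j/N).
$$

Since $h'$ is monotone and integrable on $(0,1]$, this tends to $h(0)-h(1)$. $\square$

**Lemma 2 (Removing the error).** *Suppose $\tilde\xi_{RG}=\omega_R\otimes\tilde\xi_G$ and $\tilde\xi_{RC}$ is within trace distance $\epsilon$ of $\omega$. Then a state satisfying the constraints of Theorem 1 lies within $O(\sqrt\epsilon)$ of $\tilde\xi_{RCG}$. The constant depends only on $\omega$.*

By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, $\omega$ has an extension $\xi$ within trace distance $\sqrt{2\epsilon}$ of $\tilde\xi$. Define

$$
\mathcal L(Z):=\operatorname{Tr}_CZ-(\operatorname{Tr}Z)\,\omega_R .
$$

Since $(\mathcal L\otimes\mathrm{id})\tilde\xi=0$, we have $\|(\mathcal L\otimes\mathrm{id})\xi\|_1=O(\sqrt\epsilon)$.

Restrict $\mathcal L$ to operators on the support of $\omega$, and let $\mathcal J$ be the Hilbert–Schmidt projection onto its kernel. Then $\mathcal J$ commutes with taking adjoints and fixes $\omega$. Also, $\mathrm{id}-\mathcal J=\mathcal L^+\mathcal L$, where $\mathcal L^+$ is the pseudoinverse. A fixed linear map between matrix spaces has finite diamond norm. So $\xi':=(\mathcal J\otimes\mathrm{id})\xi$ is within $O(\sqrt\epsilon)$ of $\xi$, uniformly in $G$. It is Hermitian, has marginal $\omega$, and is annihilated by $\mathcal L\otimes\mathrm{id}$.

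It remains to restore positivity. The negative part $\xi'_-$ has trace $O(\sqrt\epsilon)$. Let $\omega$ have rank $k$, support projector $\Pi$, and least nonzero eigenvalue $\lambda$. Averaging over the $k^2$ Weyl unitaries on the support shows that

$$
\xi'_-\le k\,\Pi\otimes\operatorname{Tr}_{RC}\xi'_-\le\omega\otimes N,\qquad N:=\frac k\lambda\operatorname{Tr}_{RC}\xi'_- .
$$

The state $(\xi'+\omega\otimes N)/(1+\operatorname{Tr}N)$ has all the required properties. $\square$

**Proof of Theorem 1.** Consider a protocol that takes the bath from $\gamma$ to $\gamma'$. Purify $\gamma$ by $G$. The final state $\tilde\xi$ of $RCEG$ is pure, and $RG$ remains in a product state because it is untouched. The work is

$$
H(\gamma')-H(\gamma)+D(\gamma'\|\gamma)\ \ge\ H(\gamma')-H(\gamma)=H(RC|G)_{\tilde\xi}. \tag{S4}
$$

Lemma 2 and Eq. (S1) give the lower bound as $\epsilon\to0$.

Conversely, let $\xi$ satisfy the constraints, and purify it by a sufficiently large system $E$. Purify $\xi_G$ in $E$ as well, with marginal $\gamma$ on $E$. Tensoring the latter with the purification of $\rho$ gives a second purification of $\xi_R\otimes\xi_G$. A unitary on $CE$ maps it to the first. Starting from $\gamma$, this unitary produces $\omega$ and raises the entropy of $E$ by $H(RC|G)_\xi$.

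Replace $\gamma$ by $(1-\epsilon)\gamma+\epsilon I/\dim E$, which is a Gibbs state for a suitable Hamiltonian. The error is at most $\epsilon$, and the entropy change is continuous in $\epsilon$. Lemma 1 completes the protocol. $\square$

## C. Resolved Channels

### 1. The cost

**Proof of Theorem 2.** The operators $L_a\rho L_a^\dagger$ have orthogonal supports and the same nonzero spectra as the $r_a$. So $H(\mathcal E(\rho))=H(YR)$ and $W_{\rm loc}=-H(Y|R)$.

For an admissible family, $R$ and $G$ are independent both unconditionally and given $Y$. Therefore

$$
H(Y|RG)=H(Y|R)-I(Y:G),
$$

and it suffices to prove the formula for $W_1$.

*Lower bound.* We have $\omega=\sum_ap_a|v_a\rangle\langle v_a|$ with orthonormal $v_a$. For the standard purification of $\rho$, orthogonality of the ranges gives

$$
\operatorname{Tr}_C|v_a\rangle\langle v_b|=\delta_{ab}\,r_a^{\mathsf T}/p_a .
$$

Any extension of $\omega$ has the form $\xi=\sum_{a,b}|v_a\rangle\langle v_b|\otimes\xi_{ab}$. Write $\xi_{aa}=p_a\gamma_a$. Then

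$$
\xi_{RG}=\sum_ar_a^{\mathsf T}\otimes\gamma_a, \tag{S5}
$$

which is a product state exactly when Eq. (1) holds.

A system purifying $\xi$ is in a mixture, with weights $p_a$, of states with the same nonzero spectra as the $\gamma_a$. Concavity gives $H(\xi)\ge\sum_ap_aH(\gamma_a)$. So every extension satisfies

$$
H(RC|G)_\xi\ge-I(Y:G). \tag{S6}
$$

Theorem 1 now gives the lower bound.

*Upper bound.* Take an admissible family, restricted to the support of $\gamma$. Use a bath with Gibbs state $\gamma$, and set

$$
V:=\sum_aL_a\otimes\gamma_a^{1/2}\gamma^{-1/2}.
$$

Equation (1) gives $V^\dagger V=I$, so $V$ extends to a unitary on $CE$. Apply it, and dephase between the ranges of the $L_a$. This implements $\mathcal E$ exactly. With probability $p_a$, the output lies in the $a$th range and the bath is in state $\gamma_a$.

Now apply Lemma 1, controlled on the range, with separate thermal subsystems for each $a$. The state of $RC$ is unchanged. The work tends to $\sum_ap_aH(\gamma_a)-H(\gamma)=-I(Y:G)$. $\square$

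**Proof of Corollary 1.** Equation (1) reads $\sum_aM_a\otimes(\gamma_a-\gamma)=0$. Independent effects force $\gamma_a=\gamma$. Otherwise, $\sum_at_aM_a=0$ for some nonzero real vector with $|t_a|\le1$. Then $\gamma_a=\frac12\operatorname{diag}(1+t_a,1-t_a)$ is admissible and has $I(Y:G)>0$.

The last claim adapts an argument of Ref. [12]. Let $m=\dim\operatorname{span}\{M_a\}$. Each vertex $n^{(z)}$ of the polytope $\{n\ge0:\sum_an_aM_a=I\}$ has at most $m$ nonzero entries. Write the all-ones vector as a convex combination $\sum_zq_zn^{(z)}$. Then $\gamma_a=\sum_zq_zn_a^{(z)}|z\rangle\langle z|$ is admissible, and $H(Y|RG)\le H(Y|G)\le\log m$. $\square$

**Proof of Proposition 1.** By independence, there are operators $D_a$ with $\operatorname{Tr}(D_ar_b^{\mathsf T})=p_a\delta_{ab}$. Let $\kappa:=\sum_a\|D_a\|\ge1$ and $\delta:=\kappa^n\sqrt{2\epsilon}$. We show that, when $\delta\le1$, the total extracted work is at most

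$$
4\delta n\log(\dim A\,\dim C)+2g(\delta).
$$

Both claims follow from this bound.

Given an $n$-copy protocol, take $\tilde\xi$ as in Eq. (S4). Take an extension $\xi$ of $\omega^{\otimes n}$ within trace distance $\sqrt{2\epsilon}$ of it. Writing $\mathbf a$ for strings of labels, Eq. (S5) gives

$$
\Big\|\sum_{\mathbf a}r_{\mathbf a}^{\mathsf T}\otimes(\gamma_{\mathbf a}-\tilde\xi_G)\Big\|_1\le2\sqrt{2\epsilon}.
$$

Multiply by $D_{a_1}\otimes\cdots\otimes D_{a_n}$, trace out $R^n$, and sum over $\mathbf a$. The result is $\frac12\sum_{\mathbf a}p_{\mathbf a}\|\gamma_{\mathbf a}-\tilde\xi_G\|_1\le\delta$.

There are at most $\dim C$ labels, so Eq. (S1) gives $I(Y^n:G)\le2\delta n\log\dim C+g(\delta)$. Combine this with Eqs. (S4) and (S6), using Eq. (S1) once more to pass from $\xi$ to $\tilde\xi$. $\square$

### 2. Reversibility

The next lemma is a form of Connes' spectral-slicing argument, as used for nonlocal games in Ref. [23].

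**Lemma 3.** *Let $\gamma$ be a full-rank state. For $0\le F\le I$, put*

$$
\eta(F):=\operatorname{Tr}\gamma F-\operatorname{Tr}(F\gamma^{1/2}F\gamma^{1/2}).
$$

*There is a unital positive linear map $\Theta$ into a tracial algebra such that, for all such $F$,*

$$
\tau(\Theta F)=\operatorname{Tr}\gamma F,\qquad\tau\big(\Theta F-(\Theta F)^2\big)\le3\sqrt{\eta(F)}.
$$

Diagonalize $\gamma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and set $\lambda_{m+1}=0$. Let $\Theta F$ be the direct sum of the upper-left $k\times k$ corners of $F$, for $k=1,\dots,m$. Let $\tau$ weight the ordinary trace on the $k$th summand by $\lambda_k-\lambda_{k+1}$. Then $\tau(\Theta F)=\operatorname{Tr}\gamma F$, and

$$
\tau((\Theta F)^2)=\sum_{i,j}\mu_{ij}|F_{ij}|^2,\qquad\mu_{ij}:=\min(\lambda_i,\lambda_j).
$$

Consequently

$$
\tau\big(\Theta F-(\Theta F)^2\big)=\eta+\sum_{i,j}\sqrt{\mu_{ij}}\,\big|\sqrt{\lambda_i}-\sqrt{\lambda_j}\big|\,|F_{ij}|^2 .
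$$

Since $F^2\le F$, we have $\sum_{i,j}(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2|F_{ij}|^2\le2\eta$. By Cauchy–Schwarz, the right side is at most $\eta+\sqrt{2\eta}\le3\sqrt\eta$. $\square$

**Proof of Theorem 3.** Suppose both conditions hold. Let $\gamma$ be the density matrix of $\tau$, which commutes with the algebra. The family $\gamma_a=\gamma Q_a/c_a$ is admissible. The measurement $\{P_a\otimes Q_a\}$ on $RG$ identifies $Y$ with probability $\sum_ap_a\tau(Q_a^2)/c_a$. This tends to 1 as $\delta\to0$, so Fano's inequality gives $\Delta_1=0$.

Conversely, take an admissible family, restricted to the support of $\gamma$. Put

$$
c_a:=\|M_a\|,\qquad F_a:=c_a\gamma^{-1/2}\gamma_a\gamma^{-1/2}.
$$

Then $\sum_a(M_a/c_a)\otimes F_a=I$, so $0\le F_a\le I$. Also $\operatorname{Tr}\gamma F_a=c_a$. Equation (S2) becomes

$$
2^{-H(Y|RG)}\le\sum_ap_a\cdot\frac{\operatorname{Tr}(M_ar_a)}{c_ap_a}\cdot\Big(1-\frac{\eta(F_a)}{c_a}\Big).
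$$

Both factors following $p_a$ lie in $[0,1]$, and the first does not depend on the family. So if $\Delta_1=0$, the first factor equals 1 for every $a$, and $\eta(F_a)\to0$ along a minimizing sequence.

The first fact says that $r_a$ is supported in the top eigenspace of $M_a$. The two operators have equal rank, so $M_a=c_aP_a$ for a projector $P_a$. The range of $r_a$ is $\rho^{1/2}$ applied to the range of $P_a$. Hence $\rho^{1/2}$ preserves the range of $P_a$ and commutes with $P_a$. This is condition 1. Condition 2 follows from Lemma 3 with $Q_a=\Theta F_a$. $\square$

## D. Forward and Reverse $q$-Machines

### 1. Zero phases

**Proof of Proposition 2.** For fixed $x$, the projectors $\Pi_{xj}$ are orthogonal, and each vector $K_x|\psi_s\rangle$ lies in the range of one of them. So the $L_{xj}$ define a resolved realization.

Let $V$ be a Stinespring isometry of any realization. Since $V|\psi_s\rangle$ purifies the prescribed output,

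$$
V|\psi_s\rangle=\sum_x\sqrt{P(x|s)}\,|\psi_{f(s,x)}\rangle|x\rangle|e_{sx}\rangle
$$

for some unit vectors $e_{sx}$. Both $V$ and $\sum_xK_x\otimes|x\rangle$ preserve inner products. Subtracting,

$$
\sum_x\sqrt{P(x|r)P(x|s)}\;\Omega_{f(r,x),f(s,x)}\,\big(1-\langle e_{rx}|e_{sx}\rangle\big)=0 .
$$

Every term has nonnegative real part. Thus $e_{rx}=e_{sx}$ whenever both states can emit $x$ and their successors overlap. So $e_{sx}$ depends only on $x$ and the component $j$ containing $f(s,x)$. This gives $V=\sum_{x,j}L_{xj}\otimes|e_{xj}\rangle$.

Dephasing between the ranges of the $L_{xj}$ turns this realization into the resolved one. Appending that step to a protocol adds neither work nor error. $\square$

**Proof of Theorem 4.** Use the realization of Proposition 2, with labels $a=(x,j)$. The numbers $\langle\psi_r|M_a|\psi_s\rangle$ are nonnegative and sum over $a$ to $\Omega_{rs}$. Partition all states into *blocks*, the connected components of the relation $\Omega_{rs}>0$. The blocks span orthogonal subspaces, and $\rho$ and every $M_a$ are block diagonal.

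Suppose $\Delta_1=0$, and fix a block. On it, $\rho$ has the same nonzero spectrum as the irreducible nonnegative matrix $\sqrt{\pi_r\pi_s}\,\Omega_{rs}$. By the Perron–Frobenius theorem, its top eigenvalue is simple. The corresponding eigenvector $v$ is a combination of all the block's $\psi_s$ with positive coefficients.

Call $a$ *active* if $M_a$ is nonzero on the block. For active $a$, we have $\langle v|M_a|v\rangle>0$. By Theorem 3, $M_a=c_aP_a$ with $P_a$ commuting with $\rho$, so simplicity gives $P_av=v$. Applying $\sum_ac_aP_a=I$ to $v$ shows that the active $c_a$ sum to 1. The same identity then forces every active $P_a$ to be the identity on the block.

Thus every state of the block produces an active label $(x,j)$ with the same probability. Its successor lies in component $j$, which is contained in one block. By induction on word length, all states of a block predict the same future. Since the machine is an $\epsilon$-machine, every block is a single state.

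Conversely, suppose the states are orthogonal. Two states cannot enter the same state on the same symbol, since they would then overlap. So each label $a$ has a unique source state $s(a)$, and $M_a=c_a|\psi_{s(a)}\rangle\langle\psi_{s(a)}|$. Draw one outgoing label for every state, independently, with probabilities $c_a$. Let $Q_a$ be the indicator that $s(a)$ drew $a$. Both conditions of Theorem 3 hold. $\square$

**Proof of Corollary 2.** Each symbol has one component, so the effects are $K_x^\dagger K_x$. A linear relation among them gives the same relation among the functions $P(x|s)=\langle\psi_s|K_x^\dagger K_x|\psi_s\rangle$. Hence they are independent, and Corollary 1 applies. For a binary alphabet, the two functions sum to 1. They are dependent only if both are constant, which makes the process i.i.d. $\square$

### 2. Time reversal

**Proof of Theorem 5.** Both machines have stationary state $\rho$. The operators $K_x\rho K_x^\dagger$ and $\widetilde K_x\rho\widetilde K_x^\dagger=\rho^{1/2}K_x^\dagger K_x\rho^{1/2}$ have the same spectrum. So the output entropies agree, and hence so do the values of $W_{\rm loc}$.

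For the example, take $m$ orthonormal bases $\{|u_{bk}\rangle\}_k$ of $\mathbb C^d$, indexed by $b$, whose projectors together span all operators. Take $d^2$ unit vectors $\varphi_j$ whose projectors are linearly independent and sum to $dI$. The Weyl orbit of a vector with no vanishing Weyl expectation value will do, and a generic vector has this property. Set

$$
K_{bkj}:=\frac{|\varphi_j\rangle\langle u_{bk}|}{d\sqrt m}.
$$

The stationary state is $I/d$, so $\widetilde K_{bkj}=K_{bkj}^\dagger$.

The memory states are the $\varphi_j$ in the forward direction and the distinct rays among the $u_{bk}$ in the reverse direction. In each direction the effects span all operators, so the states predict distinct futures and we have a $q$-machine. The memory projectors also span, so its realization is unique. The $md^3$ symbols are equiprobable and leave the memory pure. Hence $W_{\rm loc}=-\log(md^2)$.

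In the forward direction, let $Q_{bkj}$ be the indicator of $(b,j)$ under the uniform distribution on such pairs. Theorem 3 gives $\Delta_1=0$.

In the reverse direction, the effects are $|\varphi_j\rangle\langle\varphi_j|/(md^2)$. Since the projectors are independent, Eq. (1) says exactly that $G$ is independent of $j$. Thus $I(Y:G)=I(bk:G|j)\le\log(md)$, with equality when $G$ records $(b,k)$. So $W_1=-\log(md)$ and $\Delta_1=\log d$. $\square$

## E. Undecidability

We prove Theorem 6 by building a $q$-machine from a graph. We may assume that the graph has an edge and no isolated vertices.

### 1. The machine

Introduce a symbol $(v,c)$ for each vertex and color, and a symbol $(e,c)$ for each edge and color. For each edge $e=uv$, list five triples of symbols:

$$
\{(u,c)\}_{c=1}^3,\qquad\{(v,c)\}_{c=1}^3,\qquad\{(u,c),(v,c),(e,c)\}\quad(c=1,2,3).
$$

Keep repetitions. Pad the list with copies of the first triple until its length $d$ is a power of two, with $d<10|\mathsf E|$. Call the triples $T_1,\dots,T_d$. For each symbol $y$, define on $\mathbb C^d$

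$$
P_y:=\sum_{i:\,y\in T_i}|i\rangle\langle i|,\qquad\text{so that}\qquad\sum_yP_y=3I .
$$

Let $\Phi$ consist of the vectors $|i\rangle$ and $(|i\rangle+\zeta|j\rangle)/\sqrt2$, for $i<j$ and $\zeta^4=1$. Their projectors span all operators and average to $I/d$. Let $\mathcal U$ be the group of monomial matrices whose nonzero entries are fourth roots of unity. Let $\{h_k\}$ be the Walsh–Hadamard basis. The machine has three kinds of symbols:

$$
K_y=\frac{P_y}3,\qquad K_U=\frac U{\sqrt{3|\mathcal U|}}\quad(U\in\mathcal U),\qquad K_{k\varphi}=\frac{|\varphi\rangle\langle h_k|}{\sqrt{3|\Phi|}}\quad(\varphi\in\Phi).
$$

The effects of each kind sum to $I/3$, and the state $I/d$ is stationary.

Every Kraus operator maps each vector of $\Phi$ to a multiple of a vector of $\Phi$. The multiplier has rational squared modulus and, when nonzero, phase in $\frac\pi4\mathbb Z$. This defines a hidden Markov model on $\Phi$ whose next state is fixed by the current state and symbol. The third kind of symbol makes it irreducible.

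Its states predict distinct futures. Since $P_{(e,c)}$ has rank one, the probabilities of the two-symbol words $U,(e,c)$ determine the diagonal of $|\psi\rangle\langle\psi|$. Those of the words $U,(k,\varphi)$ determine $|\langle z|\psi\rangle|^2$ for every vector $z$ of fourth roots of unity. These fix the off-diagonal entries, because the functions $\bar z_iz_j$ with $i\ne j$ are distinct nontrivial characters.

The model is therefore an $\epsilon$-machine, and our operators form a $q$-machine for it with all the properties listed in Theorem 6. The construction is computable.

### 2. If $\nu=0$, then $\Delta_1=0$

Condition 1 of Theorem 3 is immediate. For condition 2, take a sequence of colorings with $\|Q_{uc}Q_{vc}\|_2^2=\tau(Q_{uc}Q_{vc})\to0$ on every edge. For $e=uv$, put $Q_{ec}:=I-Q_{uc}-Q_{vc}$. Then

$$
Q_{ec}^2-Q_{ec}=Q_{uc}Q_{vc}+Q_{vc}Q_{uc}
$$

tends to zero in $\|\cdot\|_2$. So does the negative part of $Q_{ec}$, since $t^2-t\ge|t|$ for $t<0$. Let $N$ be the sum of all these negative parts. Then $\|N\|\le3|\mathsf E|$ and $\|N\|_2\to0$. The operators

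$$
Q_y':=(I+3N)^{-1/2}(Q_y+N)(I+3N)^{-1/2}
$$

are positive, sum to $I$ on every triple, and satisfy $\|Q'_y-Q_y\|_2\to0$. Hence $\sum_yP_y\otimes Q'_y=I$ and $\tau(Q_y'-Q_y'^2)\to0$.

Take the equally weighted direct sum over the three cyclic relabelings of the colors. This makes $\tau(Q'_y)=1/3$ for vertex symbols, and therefore for edge symbols too.

Give this algebra total weight $1/3$. Adjoin a one-dimensional summand of weight $1/(3|\mathcal U|)$ for each $U$, and one of weight $1/(3|\Phi|)$ for each $\varphi$. Let $Q'_U$ and $Q'_{k\varphi}$ be the units of the summands for $U$ and $\varphi$. Condition 2 now holds.

### 3. In general, $\nu\le1260\sqrt{\Delta_1}$

Take an admissible family, and let $\Lambda:=H(Y|RG)$. Effects of the second and third kinds have constant diagonal. The $i$th diagonal block of Eq. (1) therefore shows that

$$
\gamma_*:=\frac13\sum_{y\in T_i}\gamma_y
$$

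does not depend on $i$. On its support, put $F_y:=\frac13\gamma_*^{-1/2}\gamma_y\gamma_*^{-1/2}$. These operators form a POVM on every triple. Let $\eta_y:=\eta(F_y)$, computed with $\gamma_*$.

The symbol is of the first kind with probability $1/3$. Given that event, $R$ holds a uniform classical index $i$, and $Y$ is uniform on $T_i$. Let $H_i$ be the entropy of $Y$ given $G$ in this ensemble. Conditioning on the kind of symbol gives $\Lambda\ge\frac1{3d}\sum_iH_i$. By Eq. (S2),

$$
H_i\ge-\log\Big(1-\sum_{y\in T_i}\eta_y\Big)\ge\sum_{y\in T_i}\eta_y .
$$

Keeping the two vertex triples of each edge,

$$
\sum_{uv\in\mathsf E}\sum_c(\eta_{uc}+\eta_{vc})\le3d\Lambda\le30|\mathsf E|\Lambda .
$$

So these $6|\mathsf E|$ terms have mean at most $5\Lambda$.

Apply Lemma 3, with $B_y:=\Theta F_y$ and $b_y:=\tau(B_y-B_y^2)$. By concavity of the square root, the corresponding $b_y$ have mean at most $3\sqrt{5\Lambda}\le7\sqrt\Lambda$. The $B_y$ still form a POVM on every triple. On an edge, then, $B_{vc}\le I-B_{uc}$, and

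$$
\|B_{uc}B_{vc}\|_2^2=\tau(B_{uc}^2B_{vc}^2)\le\tau(B_{uc}B_{vc})\le b_{uc}.
$$

Use Eq. (S3) to choose a projective measurement $\{Q_{vc}\}_c$ at each vertex. The triangle inequality gives

$$
\|Q_{uc}Q_{vc}\|_2\le\|B_{uc}B_{vc}\|_2+\|Q_{uc}-B_{uc}\|_2+\|Q_{vc}-B_{vc}\|_2 .
$$

Squaring and summing over colors,

$$
\sum_c\tau(Q_{uc}Q_{vc})\le30\sum_c(b_{uc}+b_{vc}).
$$

The average over edges is at most $30\cdot6\cdot7\sqrt\Lambda=1260\sqrt\Lambda$. Since $\tau$ is a convex combination of normalized matrix traces, one summand does at least as well. Thus $\nu\le1260\sqrt\Lambda$, and Theorem 2 gives the claim.

Consequently, $\nu=0$ implies $\Delta_1=0$, while $\nu>\nu_0$ implies $\Delta_1\ge\delta_0:=(\nu_0/1260)^2$. An algorithm for the problem in Theorem 6 would decide the quantum coloring problem. $\square$

## References

1. S. P. Loomis and J. P. Crutchfield. Thermodynamically-efficient local computation and the inefficiency of quantum memory compression. arXiv:2001.02258.
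2. S. P. Loomis and J. P. Crutchfield. Thermal efficiency of quantum memory compression. *Phys. Rev. Lett.* 125:020601, 2020.
3. T. J. Elliott. Memory compression and thermal efficiency of quantum implementations of non-deterministic hidden Markov models. arXiv:2105.06285.
4. A. B. Boyd, D. Mandal, and J. P. Crutchfield. Thermodynamics of modularity: Structural costs beyond the Landauer bound. *Phys. Rev. X* 8:031036, 2018.
5. M. S. Palsson, M. Gu, J. Ho, H. M. Wiseman, and G. J. Pryde. Experimentally modeling stochastic processes with less memory by the use of a quantum processor. *Sci. Adv.* 3:e1601302, 2017.
6. O. C. O. Dahlsten, R. Renner, E. Rieper, and V. Vedral. Inadequacy of von Neumann entropy for characterizing extractable work. *New J. Phys.* 13:053015, 2011.
7. Ç. Aksak and S. Turgut. Heat transfer operators associated with quantum operations. arXiv:1002.0733.
8. D. J. Bedingham and O. J. E. Maroney. The thermodynamic cost of quantum operations. *New J. Phys.* 18:113050, 2016.
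9. D. Reeb and M. M. Wolf. An improved Landauer principle with finite-size corrections. *New J. Phys.* 16:103011, 2014.
10. P. Faist, F. Dupuis, J. Oppenheim, and R. Renner. The minimal work cost of information processing. *Nat. Commun.* 6:7669, 2015.
11. F. P. Calmon, A. Makhdoumi, and M. Médard. Fundamental limits of perfect privacy. *Proc. IEEE ISIT*, 2015.
12. B. Rassouli and D. Gündüz. On perfect privacy. *IEEE J. Sel. Areas Inf. Theory* 2:177, 2021.
13. N. Datta, C. Hirche, and A. Winter. Convexity and operational interpretation of the quantum information bottleneck function. *Proc. IEEE ISIT*, 2019.
14. S. Douglas. Bath dimension and initial entropy for closed repeated use of a quantum channel. Preprint, 2026. Cited from memory and not verified; no proof here depends on it.
15. U. Haagerup and M. Musat. An asymptotic property of factorizable completely positive maps and the Connes embedding problem. *Comm. Math. Phys.* 338:721, 2015.
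16. Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP* = RE. arXiv:2001.04383.
17. S. J. Harris. Approximate quantum 3-colorings of graphs and the quantum Max 3-Cut problem. arXiv:2412.19405.
18. E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.
19. Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu. Optimal stochastic modeling with unitary quantum dynamics. *Phys. Rev. A* 99:062110, 2019.
20. A. Winter. Tight uniform continuity bounds for quantum entropies. *Comm. Math. Phys.* 347:291, 2016.
21. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel. On quantum Rényi entropies: A new generalization and some properties. *J. Math. Phys.* 54:122203, 2013.
22. M. de la Salle. Orthogonalization of positive operator valued measures. *C. R. Math.* 360:549, 2022.
23. T. Vidick. Almost synchronous quantum correlations. *J. Math. Phys.* 63:022201, 2022.
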